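# How Large Can a Sub-Layer Be? A Size Threshold for Federated Partial Layer Training with Fixed Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning with Partial Layer Training (FedPLT) cuts a model into equal sub-layers and gives each client a fixed fraction $r$ of them. The number of parameters in a sub-layer is left free. We show that it decides whether training is stable. Consider $K$ clients with smooth, strongly convex losses of condition number $\kappa$, each taking one exact gradient step per round. The critical size for spurious rest points is $Kr^2/\kappa$, up to logarithmic factors. Above this size, in a sufficiently large model, one family of losses makes training diverge for every balanced assignment. Below it, drawing the clients of each sub-layer independently, once, puts all rest points in a prescribed ball near the optimum. If sub-layers are smaller by a further factor $\kappa$, training comes within order $(Kr)^{-1/2}$ of the optimum in $\widetilde O(\kappa)$ rounds and stays there forever. These guarantees need no gradient alignment assumption and depend only polylogarithmically on the model size. Rotation cannot replace the independent draws: a safe rule needs a number of random bits linear in the model size.

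## I. Introduction

Federated learning trains a shared model on data that remain with the clients [2]. Many clients cannot afford to update and upload the whole model, which has led to methods in which each client trains only part of it.

Dabaja and El-Azouzi [1] proposed FedPLT for this purpose. It divides layers into equal sub-layers and distributes them in rotation, so that each is trained by about the same number of clients. Clients keep the full forward pass, and the assignment never changes. Each sub-layer therefore follows the average loss of its own group of clients, and the sampling error of that group is never averaged out over time.

This raises a question: **at a given training ratio, does it matter how finely the model is cut?** The cost model and convergence bound of [1] contain no sub-layer size. Nor does the size matter when masks are redrawn each round [3], or in the standard estimate for quadratic losses (Section III-C).

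For general smooth, strongly convex losses, we find that it does. The parameters of a large sub-layer can record which clients train it, and the losses can then use this record to push the model away from the optimum. Small sub-layers cannot sustain such a record, even when the whole model has far more parameters than there are clients.

The paper makes four contributions:

- We locate the critical sub-layer size for spurious rest points at $\widetilde\Theta(Kr^2/\kappa)$.
- We prove a convergence guarantee for fixed random masks that holds simultaneously for all late rounds and all initial models in a ball.
- We construct losses, chosen before the assignment, on which every balanced assignment of large sub-layers diverges. The construction also defeats rotation with small sub-layers.
- We prove a general fixed-point principle. A random map with small independent blocks that contracts each *fixed* pair of points has an essentially unique approximate fixed point.

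## II. Related Work

Analyses of partial training fall into two groups.

1. **Masks that change.** Mishchenko, Hanzely and Richtárik [3] let each client sample new blocks in every round. When the clients share a minimizer, a ratio of $1/K$ preserves the rate of gradient descent, for blocks of any size. Shulgin and Richtárik [4] analyze resampled sub-networks on quadratics. Deng, Qiao and Mahdavi [5] treat resampled and rolling sub-models. These arguments average over masks in time.

2. **Masks that may stay fixed.** FedPMT [6] freezes shallow layers on weak clients and leaves them to stronger ones. The analysis in [1] assumes that masking preserves the sign of each local gradient's alignment with the direction to the optimum. For heterogeneous data, Zhou et al. [7, Assumption 5] assume that the aggregated partial gradient stays close to the global gradient. The static analysis of Fenoglio et al. [8, Theorem E.2] uses a similar bound. We make no assumption on the aggregated gradient.

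Our upper bound borrows two ideas from adaptive data analysis: counting rounded transcripts, from Dwork et al. [9], and truncating the memory of a contractive process, from Zrnic and Hardt [10]. Their bounds pay for the dimension of the entire answer, which here is the model size. The new step is a halving argument that pays for only one sub-layer.

Our lower bound borrows maxima over nearly orthogonal codewords from Feldman [11]. The idea of writing the sample into the iterate is taken from Schliserman, Sherman and Koren [12]. Those works construct generalization gaps in stochastic convex optimization, whereas we construct divergence on smooth, strongly convex losses.

## III. Background and Preliminary Analysis

### A. Partial Layer Training

We consider $K$ clients of equal weight and the objective $F=\frac1K\sum_kF_k$ on $\mathbb R^d$. The model has $H$ sub-layers of $b$ parameters each, so $d=Hb$. Let $m=rK$ be an integer in $[1,K]$.

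An *assignment* $S=(S_1,\dots,S_H)$ gives each sub-layer $h$ a set $S_h$ of $m$ clients. The average client then trains a fraction $r$ of the model. We call $S$ *balanced* if every client trains at least $rH/2$ sub-layers.

With one exact local step, the aggregation rule of [1] becomes

$$W^{t+1}=W^t-\eta_tG(W^t),\qquad G_h(W)=\frac1m\sum_{k\in S_h}\nabla_hF_k(W),\tag{1}$$

where $\nabla_h$ is the gradient in sub-layer $h$. A *rest point* is a zero of $G$.

### B. Assumptions

- **Assumption 1 (Smoothness):** each $\nabla F_k$ is $L$-Lipschitz.
- **Assumption 2 (Strong Convexity):** each $F_k$ is $\mu$-strongly convex.

Let $W^*$ minimize $F$, and put

$$\kappa=\frac L\mu,\qquad \zeta^2=\frac1K\sum_k\|\nabla F_k(W^*)\|^2,\qquad \beta=\frac{\|G(W^*)\|}{\mu}.$$

The quantity $\beta$ is the bias of the assignment, and (1) cannot avoid it. For $F_k(W)=\frac\mu2\|W-a_k\|^2$, the unique rest point is at distance exactly $\beta$ from $W^*$.

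### C. Quadratic Losses Hide the Effect

Suppose the losses are quadratic and the $S_h$ are independent and uniform. Let $P_h$ project onto sub-layer $h$. The Jacobian of $G-\nabla F$ is

$$\frac1m\sum_h\sum_{k\in S_h}P_h(\nabla^2F_k-\nabla^2F).$$

Sampling with replacement can only increase its expected norm [13]. The summands are then independent and centered, with norm at most $L/m$, and both matrix variances are at most $L^2/m$. The matrix Bernstein inequality [14, Theorem 6.1.1] bounds the expected norm by

$$L\sqrt{2\log(2d)/m}+L\log(2d)/(3m).$$

This standard estimate does not involve $b$. The threshold below is a nonlinear effect.

## IV. Independent Sub-Layer Assignment

Our positive results change only the initialization of FedPLT.

**Algorithm 1**

1. For each sub-layer $h$, independently draw a uniform $m$-element set $S_h$ of clients.
2. Keep these sets fixed and iterate (1).

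The variance formula for sampling without replacement gives

$$\mathbb E\beta^2\le\frac{\zeta^2}{\mu^2Kr}.\tag{2}$$

By Chernoff's bound, all clients train between $rH/2$ and $2rH$ sub-layers with probability at least $1-2Ke^{-rH/8}$.

## V. Convergence Analysis

The iterates depend on the assignment, so concentration at a fixed point does not apply to them. A union bound over all models would cost a factor $d$. The next proposition avoids this cost.

**Proposition V.1 (Fixed points under reused randomness).** Let $\mathcal B$ be the closed ball of radius $\rho$ about $0$ in a $p$-dimensional Euclidean space. Let $\Gamma_1,\dots,\Gamma_H:\mathcal B^H\to\mathcal B$ be independent random maps with finitely many outcomes, and write $\Gamma=(\Gamma_h)_h$. For $A\ge1$ and $0<\delta\le\rho$, put

$$N=\big\lceil\log_2(3\rho\sqrt H/\delta)\big\rceil,\qquad M=(10A)^{2+\log_2H}.$$

Assume that, for some $\ell\ge18pN^2$:

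1. $\Gamma$ is always $A$-Lipschitz.
2. For each pair $y,z$ there are deterministic numbers $v_h(y,z)\ge0$ with
$$\sum_hv_h(y,z)^2\le\tfrac14\|y-z\|^2,\qquad \mathbb P\big(\|\Gamma_h(y)-\Gamma_h(z)\|>v_h(y,z)\big)\le e^{-\ell}.$$

Then, with probability at least $1-2e^{-\ell/6}$, there is a point $\bar z$ such that every $z\in\mathcal B^H$ with $\|z-\Gamma(z)\|\le\delta$ satisfies

$$\|z-\bar z\|\le M\delta,\qquad \|z\|\le2\|\Gamma(0)\|+M\delta.$$

The proof, in Appendix A, reconstructs $z$ by iterating $\Gamma$ while some blocks are supplied from outside. Any such reconstruction yields another with half as many supplied blocks. After logarithmically many repetitions, none are needed.

To apply this, fix $\varepsilon\in(0,\frac12]$ and a radius $R>0$ with $R\ge20\zeta/(\mu\sqrt r)$. Let $\mathcal W$ be the closed ball of radius $R$ about $W^*$, and put

$$\Lambda=\log(2H)\log(2\kappa/r)+\log(1/\varepsilon).$$

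**Theorem V.2 (Small sub-layers).** There are absolute constants $c,C_1>0$ such that the following holds. Fix losses satisfying Assumptions 1–2 and use Algorithm 1.

**(a)** Suppose $b\le cKr^2/(\kappa\Lambda^2)$. With probability at least $1-\varepsilon$, the rest points in $\mathcal W$ form a nonempty set of diameter at most $\varepsilon R$, and each satisfies

$$\|W-W^*\|\le2\beta+\varepsilon R.$$

**(b)** Suppose $b\le cKr^2/(\kappa^2\Lambda^3)$ and $\eta_t=1/L$. With probability at least $1-\varepsilon$, simultaneously for all $W^0\in\mathcal W$ and all $t\ge C_1\kappa\Lambda$,

$$\|W^t-W^*\|\le9\beta+\varepsilon R.$$

All these iterates lie in one set of diameter at most $\varepsilon R$.

The initial model may thus depend on the masks, and the failure probability does not grow with the number of rounds. By (2), the bias vanishes as clients are added with $\zeta$ bounded. It is zero when the clients share a minimizer. Appendix B gives the proof.

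## VI. Divergence Analysis

We now show that both small sub-layers and a large amount of randomness are needed.

**Theorem VI.1 (Large sub-layers or little randomness).** There is an absolute constant $C$ with the following property. Let $r\le\frac12$, $\kappa\ge C$, $rH\ge C$ and $b\ge18$. Let $\mathcal S$ be a nonempty set of balanced assignments. Suppose that either

1. $b\ge C(1+Kr^2/\kappa)\log K$ and $d\ge CK\log K$, or
2. $\log|\mathcal S|\le d/C$.

Then there are two families of losses satisfying Assumptions 1–2 such that:

**(a)** In the first family, all clients have minimizer $0$. For every $S\in\mathcal S$, an entire ray from $0$ consists of rest points.

**(b)** In the second family, iteration (1) started at $0$ satisfies $\|W^t\|\to\infty$. This holds for every $S\in\mathcal S$ and all step sizes $\eta_t\in(0,1/L]$ with $\sum_t\eta_t=\infty$.

In case 1, $\mathcal S$ may contain all balanced assignments, so even a server that knows the losses cannot choose a safe one. The proof is in Appendix C.

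There is no conflict with the conditional result of [1]. On the ray in (a) we have $\langle G(W),W-W^*\rangle=0$, while $\langle\nabla F_k(W),W-W^*\rangle>0$ for every $k$ and $W\ne0$. The alignment assumption therefore fails for some client.

Part (a) of the two theorems gives the threshold.

**Corollary VI.2 (Critical size).** Let $r\le\frac12$, and let $\kappa$, $rH/\log K$ and $d/(K\log K)$ exceed a sufficiently large constant. The conclusion of Theorem V.2(a) holds for all losses when $b\le cKr^2/(\kappa\Lambda^2)$. It fails for some losses when $b\ge C(1+Kr^2/\kappa)\log K$.

Case 2 and the bound $\log K!\le K\log K$ give the following.

**Corollary VI.3 (Rotation).** Let $r\le\frac12$, $\kappa\ge C$, $rH\ge C$ and $b\ge18$. Any rule that selects a balanced assignment from at most $d/C$ random bits, without seeing the losses, diverges surely on some family of losses. If $d\ge CK\log K$, the same is true of any fixed balanced pattern, such as a rotation, applied to the clients in random order.

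For example, fix $\kappa\ge C$, $r=\frac14$ and $b=18$, and let $H=K^2$ with $K$ large. Algorithm 1 then satisfies Theorem V.2(b) for every family of losses. On one such family, rotation diverges for every ordering of the clients.

## VII. Efficiency Analysis

A client uploads about $rd$ numbers per round. By Theorem V.2(b), a ratio

$$r=\widetilde O\big(\kappa\sqrt{b/K}\big)$$

suffices for stable training. In the regime of Theorem VI.1, with $b\ge2C\log K$ and $d\ge CK\log K$, no balanced assignment is safe when

$$r\le\sqrt{\frac{\kappa b}{2CK\log K}}.$$

For fixed $\kappa\ge C$ and sub-layers of logarithmic size, the best worst-case uplink saving is therefore $\widetilde\Theta(\sqrt K)$. With a common minimizer, fresh masks achieve a saving of $K$ [3]. Theorem VI.1(a) shows that fixed masks fall short of this even with a common minimizer.

## VIII. Conclusion

With fixed masks, equal coverage of the sub-layers does not ensure stability. Spurious rest points appear at sub-layer size $\widetilde\Theta(Kr^2/\kappa)$, and avoiding them takes more randomness than a shuffled rotation provides.

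For convergence of trajectories, our bounds match in $K$ and $r$ up to logarithms but differ by a factor $\kappa$. We have not closed this gap. We also do not treat multiple local steps, stochastic gradients or unequal clients. The lower bounds are worst-case constructions with large constants, and the escape from $0$ in Theorem VI.1(b) uses exact arithmetic. They do not predict failure in the experiments of [1].

## Appendix A: Proof of Proposition V.1

### Step 1: Rounded runs

Choose a $(\delta/\sqrt H)$-net $\mathcal N\subset\mathcal B$ with

$$|\mathcal N|\le(3\rho\sqrt H/\delta)^p\le2^{pN}.$$

Let $Q$ be a fixed nearest-point map onto $\mathcal N$. Rounding all blocks moves a point of $\mathcal B^H$ by at most $\delta$.

A *run* is a sequence $y=(y^0,\dots,y^N)$ with $y^0=0$ and $y^i\in\mathcal N^H$ for $i\ge1$. Block $h$ is *computed* if $y_h^{i+1}=Q(\Gamma_h(y^i))$ for all $i<N$. Otherwise it is *supplied*. Let $D(y)$ be the set of supplied blocks.

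Block $h$ is *bad* for a pair of runs $(y,\hat y)$ if, for some $i<N$,

$$\|\Gamma_h(y^i)-\Gamma_h(\hat y^N)\|>v_h(y^i,\hat y^N).\tag{3}$$

### Step 2: Few blocks are bad

Let $\mathcal E$ be the following event. For every nonempty set $U$ of blocks and all runs with $D(y)\cup D(\hat y)\subseteq U$, fewer than $|U|/3$ blocks of $U$ are bad for $(y,\hat y)$.

Fix $U$ of size $s$ and condition on $(\Gamma_h)_{h\notin U}$. By induction on $i$, a run with $D(y)\subseteq U$ is determined by its entries in $U$. The conditioning therefore determines a list of at most $2^{2pN^2s}$ eligible pairs.

For each pair on this list, the blocks of $U$ are bad independently, each with probability at most $Ne^{-\ell}$. At least $s/3$ of them are bad with probability at most $(2N)^se^{-\ell s/3}$.

Since $N\ge2$ and $H\le4^N/9$, we have $2HN\le2^{3N}\le2^{2pN^2}$. Summing over $U$ and using $\ell\ge18pN^2$,

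$$\mathbb P(\mathcal E^c)\le\sum_{s\ge1}\big(2^{4pN^2}e^{-\ell/3}\big)^s\le\sum_{s\ge1}e^{-\ell s/6}\le2e^{-\ell/6}.$$

Assume $\mathcal E$ from now on, and let $\|z-\Gamma(z)\|\le\delta$.

### Step 3: Halving the supplied blocks

Suppose a run $\hat y$ satisfies $\|\hat y^N-z\|\le\delta'$ with $\delta'\ge\delta$. We construct a run $y$ with

$$\|y^N-z\|\le10A\delta',\qquad |D(y)|\le|D(\hat y)|/2.\tag{4}$$

Write $\hat z=\hat y^N$. Hypothesis 1 gives

$$\|\Gamma(\hat z)-\hat z\|\le A\delta'+\delta+\delta'\le3A\delta'.\tag{5}$$

Define $y$ recursively from $y^0=0$. If (3) holds for $(h,i)$, set $y_h^{i+1}=\hat z_h$. Otherwise set $y_h^{i+1}=Q(\Gamma_h(y^i))$.

Blocks of the first kind contribute nothing to $y^{i+1}-\hat z$. On the others, split the difference into the rounding error, $\Gamma_h(y^i)-\Gamma_h(\hat z)$, and $\Gamma_h(\hat z)-\hat z_h$. This gives

$$\|y^{i+1}-\hat z\|\le\delta+\tfrac12\|y^i-\hat z\|+3A\delta'.$$

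Hence $\|y^N-\hat z\|\le2^{-N}\rho\sqrt H+8A\delta'\le9A\delta'$, which proves the first part of (4).

Let $E$ be the set of blocks that are bad for $(y,\hat y)$. By construction, $D(y)\subseteq E$. If $E$ is nonempty, apply $\mathcal E$ with $U=E\cup D(\hat y)$. We obtain $|E|<(|E|+|D(\hat y)|)/3$, which proves the second part.

### Step 4: Removing all supplied blocks

Start from the run whose terms $y^1,\dots,y^N$ all equal the rounding of $z$. Apply (4) a total of $J=\lfloor\log_2H\rfloor+1$ times. The resulting run has no supplied blocks.

There is exactly one such run $\bar y$, so its endpoint $\bar z$ does not depend on $z$. Moreover,

$$\|z-\bar z\|\le\delta_J:=(10A)^J\delta\le M\delta.$$

Apply $\mathcal E$ to $(\bar y,\bar y)$ and each singleton $U$. No block is bad, so taking $i=0$ gives $\|\Gamma(\bar z)-\Gamma(0)\|\le\frac12\|\bar z\|$. Together with (5), this yields $\|\bar z\|\le2\|\Gamma(0)\|+6A\delta_J$. Therefore

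$$\|z\|\le2\|\Gamma(0)\|+7A\delta_J\le2\|\Gamma(0)\|+M\delta.\qquad\blacksquare$$

## Appendix B: Proof of Theorem V.2

### Step 1: Normalization

Replace $F_k$ by $x\mapsto F_k(W^*+Rx)/(\mu R^2)$. We may then assume $W^*=0$, $\mu=R=1$ and $L=\kappa$. Put

$$\xi_h=G_h-\nabla_hF=\frac1m\sum_k(\mathbf 1_{k\in S_h}-r)\nabla_hF_k,$$

$$\Delta(x,y)=\langle\nabla F(x)-\nabla F(y),x-y\rangle.$$

Strong convexity and co-coercivity of smooth convex gradients give $\Delta(x,y)\ge\|x-y\|^2$ and

$$\|\nabla F(x)-\nabla F(y)\|^2\le\frac1K\sum_k\|\nabla F_k(x)-\nabla F_k(y)\|^2\le\kappa\Delta(x,y).\tag{6}$$

### Step 2: Sampling one sub-layer

For fixed vectors $a_1,\dots,a_K$, put $X=\sum_k(\mathbf 1_{k\in S_h}-r)a_k$ and $V=\sum_k\|a_k\|^2$. We claim that

$$\|X\|^2\le mV\ \text{ always},\qquad \mathbb P(\|X\|^2>2\ell V)\le e^{-\ell}\ \text{ for }\ell\ge2.\tag{7}$$

The first bound is Cauchy–Schwarz, since $\sum_k(\mathbf 1_{k\in S_h}-r)^2=m(1-r)$.

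For the second, note that $\mathbb P(U\subseteq S_h)\le r^{|U|}$ for every set $U$ of clients. For $t_k\ge0$, expanding the product therefore gives

$$\mathbb E\prod_k\big(1+(e^{t_k}-1)\mathbf 1_{k\in S_h}\big)\le\prod_k\big(1+(e^{t_k}-1)r\big).$$

By Hoeffding's lemma, $\mathbb E\exp\big(\sum_kt_k(\mathbf 1_{k\in S_h}-r)\big)\le\exp(\sum_kt_k^2/8)$. Passing to the complement of $S_h$ gives the same bound when all $t_k\le0$. For mixed signs, Cauchy–Schwarz gives $\exp(\sum_kt_k^2/4)$.

Assume $V>0$, let $\lambda=3/(4V)$, and let $g$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{\lambda\|X\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle g,X\rangle}\le\det\Big(I-\lambda\sum_ka_ka_k^\top\Big)^{-1/2}\le(1-\lambda V)^{-1/2}=2.$$

Markov's inequality gives $2e^{-3\ell/2}\le e^{-\ell}$, proving (7).

The first bound in (7), together with (6) and the choice of $R$, also gives

$$\|\xi(x)-\xi(y)\|^2\le\frac\kappa r\Delta(x,y),\qquad \beta=\|\xi(0)\|\le\frac\zeta{\sqrt r}\le\frac1{20}.\tag{8}$$

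### Step 3: Verifying the hypotheses of Proposition V.1

Both parts use maps of the form

$$\Gamma_h(z)=\Pi\Big(\frac1m\sum_k(\mathbf 1_{k\in S_h}-r)f_{k,h}(z)\Big).$$

Here $\Pi$ is a nonexpansive map into $\mathcal B$ that fixes $0$. The maps $f_k$ are deterministic and satisfy

$$\sum_k\|f_k(z)-f_k(z')\|^2\le10\kappa K\|z-z'\|^2.\tag{9}$$

The $\Gamma_h$ are independent. By (7), hypotheses 1 and 2 hold with

$$A=\sqrt{\frac{10\kappa}r},\qquad \ell=\frac{Kr^2}{80\kappa},\qquad v_h(z,z')^2=\frac{2\ell}{m^2}\sum_k\|f_{k,h}(z)-f_{k,h}(z')\|^2,$$

provided $\ell\ge2$. We verify the stronger condition $\ell\ge18pN^2$ below. Set $\delta=\varepsilon/(20M)$, so that $\log(A/\delta)=O(\Lambda)$.

### Step 4: Rest points

Let $x(z)$ be the unique solution of $\nabla F(x)=-z$. Then $x(\cdot)$ is $1$-Lipschitz, $x(0)=0$, and $\Delta(x(z),x(z'))\le\|z-z'\|^2$. By (6), the maps $f_k(z)=\nabla F_k(x(z))$ satisfy (9).

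Take $p=b$ and $\rho=\kappa$, and let $\Pi$ be the projection onto $\mathcal B$. Then $N=O(\Lambda)$, so $\ell\ge18pN^2$ for small enough $c$. The proposition fails with probability at most $2e^{-3N^2}\le2^{-N}\le\varepsilon$.

If $W$ is a rest point with $\|W\|\le1$, then $z=\xi(W)=-\nabla F(W)$ has norm at most $\kappa$. It is thus a fixed point of $\Gamma$, and

$$\|W\|\le\|z\|\le2\beta+M\delta.$$

Any two such rest points are within $2M\delta\le\varepsilon$ of each other.

For existence, Brouwer's theorem gives a fixed point $z$ of $\Gamma$. Its norm is at most $2\beta+M\delta<1$. A projection onto a ball that lands in the interior has not moved its argument. Hence $z=\xi(x(z))$, and $x(z)$ is a rest point in the unit ball. This proves (a).

### Step 5: An energy inequality for trajectories

Let $\eta=1/\kappa$, $a=\eta/4$ and

$$T=\Big\lceil\frac2a\log\frac A\delta\Big\rceil=O(\kappa\Lambda).$$

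Fix an integer $n\in[T,2T)$. For a sequence $z=(z^0,\dots,z^{n-1})$ in $\mathbb R^d$, define

$$\|z\|_w^2=\sum_{t<n}w_t\|z^t\|^2,\qquad w_t=a(1-a)^{n-1-t}.$$

The weights sum to at most $1$.

Consider two solutions of

$$x^{t+1}=x^t-\eta\big(\nabla F(x^t)+z^t\big)\tag{10}$$

with inputs $z$ and $\hat z$. Let $e^t$ be their difference, and let $\Delta_t$ be the value of $\Delta$ at their states at time $t$. By (6) and Young's inequality,

$$\|e^{t+1}\|^2\le(1+a)\big(\|e^t\|^2-\eta\Delta_t\big)+5\eta\|z^t-\hat z^t\|^2.$$

Since $\Delta_t\ge\|e^t\|^2$,

$$\|e^{t+1}\|^2+2a\Delta_t\le(1-a)\|e^t\|^2+20a\|z^t-\hat z^t\|^2.$$

Multiplying by $(1-a)^{n-1-t}$ and summing gives

$$\|e^n\|^2+2\sum_{t<n}w_t\Delta_t\le(\delta/A)^2\|e^0\|^2+20\|z-\hat z\|_w^2.\tag{11}$$

### Step 6: Trajectories as approximate fixed points

Let $x^t(z)$ solve (10) from $x^0=0$, and put $f_k(z)=(\nabla F_k(x^t(z)))_{t<n}$. By (6) and (11), condition (9) holds in the norm $\|\cdot\|_w$.

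A block is now the history of one sub-layer, so $p=bn$. Take $\rho=w_0^{-1/2}$, and let $\Pi$ project each time component onto the ball of radius $\rho$ in $\mathbb R^b$. Since

$$\log\rho\le\tfrac12\log(4\kappa)+2aT=O(\Lambda),$$

we have $pN^2=O(b\kappa\Lambda^3)$. Thus $\ell\ge18pN^2$ for small enough $c$.

The proposition fails with probability at most $2e^{-3TN^2}\le\varepsilon/T$. With probability at least $1-\varepsilon$, its conclusion therefore holds for all $T$ values of $n$. We work on this event.

Let $\|W^0\|\le1$. Define $\widetilde W^t$ by (10), starting at $W^0$ and using the inputs $z_h^t=\Pi(\xi_h(\widetilde W^t))$. Apply (11) to $\widetilde W$ and $x(z)$, which have the same input. With (8), this gives

$$\|\widetilde W^n-x^n(z)\|\le\delta,\qquad \|z-\Gamma(z)\|_w\le\delta.$$

Also $x^t(0)=0$, so $\|\Gamma(0)\|_w\le\beta$. The proposition yields $\|z\|_w\le2\beta+M\delta<1$.

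It follows that $\|z^t\|<w_0^{-1/2}=\rho$ for every $t<n$. No projection was active, so $\widetilde W^t$ is the true iterate $W^t$ for $t\le n$. Comparing $x(z)$ with $x(0)$ and $x(\bar z)$ in (11), we obtain

$$\|W^n\|\le\delta+\sqrt{20}\,(2\beta+M\delta)\le9\beta+\frac\varepsilon2<1,\qquad \|W^n-x^n(\bar z)\|\le\frac\varepsilon2.\tag{12}$$

### Step 7: All later rounds

By (12), $n$ rounds map the unit ball into itself for every $n\in[T,2T)$. Every integer at least $T$ is a sum of such values of $n$. Hence $\|W^{t-T}\|\le1$ for all $t\ge2T$.

Apply (12) with $n=T$ to the last $T$ rounds. It bounds $\|W^t\|$ as claimed and places $W^t$ within $\varepsilon/2$ of the single point $x^T(\bar z)$. This proves (b). $\blacksquare$

## Appendix C: Proof of Theorem VI.1

By scaling, take $\mu=1$ and $L=\kappa$. Note that $K\ge2$.

### Step 1: Parameters

Let $s=\lfloor(b-2)/16\rfloor$, so that $s\ge b/33$. Define

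$$j=\begin{cases}\min\big\{\lceil m/16\rceil,\ \lfloor s/(3200\log K)\rfloor\big\}&\text{in case 1},\\ \lceil m/16\rceil&\text{in case 2}.\end{cases}$$

For large $C$, the hypotheses give

$$j\ge\max\{1,\,2000Kr^2/\kappa\},\qquad K/j+1\le H/16.\tag{13}$$

For the value $\lceil m/16\rceil$, these follow from $\kappa\ge C$ and $rH\ge C$. For the other value, they follow from the two inequalities of case 1.

Put $n=\lceil3K/(4j)\rceil$ and $q=\lfloor H/(16n)\rfloor$. Then $q\ge1$ and $H/32\le qn\le H/16$.

### Step 2: A short record of each assignment

A *record* $\omega$ consists of a set $I$ of $qn$ sub-layers and a set $J_h$ of $j$ clients for each $h\in I$. We require that each client lie in at most $q$ of the sets $J_h$. The record is *valid* for $S$ if $J_h\subseteq S_h$ for all $h\in I$.

Every balanced assignment has a valid record. To build one, make $q$ passes. In each pass, choose $n$ new sub-layers with pairwise disjoint sets $J_h\subseteq S_h$.

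Before each choice, more than $K/4$ clients are unused in the current pass. By balance, they account for more than $mH/8$ client–sub-layer incidences. Hence more than $H/16$ sub-layers each contain at least $\lceil m/16\rceil\ge j$ unused clients. Since $qn\le H/16$, one of these sub-layers has not yet been chosen, and the construction can continue.

Choose a valid record $\omega(S)$ for each $S\in\mathcal S$, and let $\Omega$ be the set of chosen records. In case 1,

$$|\Omega|\le2^HK^{jqn}\le K^{33jqn}.$$

In case 2, $|\Omega|\le|\mathcal S|$ and $qns\ge d/1056$. In either case,

$$\log|\Omega|<qns/96.\tag{14}$$

### Step 3: Encoding records as directions

Write $W=(u,v)$, where $u$ contains two coordinates of each sub-layer and $v$ contains the rest. In each sub-layer, mark $s$ disjoint groups of $16$ coordinates of $v$.

For each $\omega\in\Omega$, independently construct a vector $c_\omega$ as follows. In every group of every sub-layer $h\in I$, give one uniformly random coordinate the value $(qns)^{-1/2}$. Set all other coordinates to zero. Then $c_\omega$ is a nonnegative unit vector, with squared norm $1/(qn)$ on each sub-layer of $I$.

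For $\omega\ne\omega'$, the variable $qns\langle c_\omega,c_{\omega'}\rangle$ is binomial with at most $qns$ trials and success probability $1/16$. By Chernoff's bound, it exceeds $qns/8$ with probability at most $e^{-qns/48}$. By (14), we can fix the vectors so that

$$\langle c_\omega,c_{\omega'}\rangle\le\tfrac18\qquad(\omega\ne\omega').$$

### Step 4: Prescribing the gradients

Let $P_{k,\omega}$ project onto the sub-layers $h\in I$ with $k\in J_h$. Then $\|P_{k,\omega}c_\omega\|^2\le1/n$. Define

$$g_{k,\omega}=24c_\omega-\frac{27m}jP_{k,\omega}c_\omega.$$

If $\omega$ is valid for $S$, then for every sub-layer $h$,

$$\frac1m\sum_{k\in S_h}(g_{k,\omega})_h=-3(c_\omega)_h.\tag{15}$$

Using $nj\ge3K/4$, nonnegativity of the vectors $c_\omega$, and (13), we get

$$\langle g_{k,\omega},c_\omega\rangle\ge24-36r\ge6,\qquad \langle g_{k,\omega'},c_\omega\rangle\le3\quad(\omega'\ne\omega),$$

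$$\|g_{k,\omega}\|^2\le576+\frac{729m^2}{j^2n}\le576+\frac{972Kr^2}j\le\frac{3\kappa}4.$$

Put $y_{k,\omega}=c_\omega-\frac2\kappa g_{k,\omega}$. These estimates imply, for $\omega'\ne\omega$,

$$\lambda_{k,\omega}:=\langle g_{k,\omega},y_{k,\omega}\rangle\ge\tfrac92\ge\langle g_{k,\omega'},y_{k,\omega}\rangle.\tag{16}$$

### Step 5: Realizing the gradients by convex functions

Define

$$\phi_k(y)=\max_{\omega\in\Omega}\frac{\max\{\langle g_{k,\omega},y\rangle,0\}^2}{2\lambda_{k,\omega}},\qquad \Phi_k(v)=\min_y\Big\{\phi_k(y)+\frac\kappa4\|v-y\|^2\Big\}.$$

The function $\phi_k$ is convex. Its Moreau envelope $\Phi_k$ is therefore convex and $(\kappa/2)$-smooth, and $\nabla\Phi_k(v)=g$ whenever $g\in\partial\phi_k(v-2g/\kappa)$ [15].

Let $\nu\ge0$. By (16), the term $\omega$ attains the maximum defining $\phi_k$ at $\nu y_{k,\omega}$. Its gradient there is $\nu g_{k,\omega}$. Consequently,

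$$\nabla\Phi_k(\nu c_\omega)=\nu g_{k,\omega}.\tag{17}$$

### Step 6: A ray of rest points

Take $F_k(u,v)=\frac32(\|u\|^2+\|v\|^2)+\Phi_k(v)$. These losses satisfy Assumptions 1–2 and have the common minimizer $0$. By (15) and (17),

$$G(0,\nu c_{\omega(S)})=0\qquad\text{for all }\nu\ge0.$$

This proves (a).

### Step 7: Divergence from the origin

For (b), the coordinates $u$ will first identify the assignment. Let $a_k$ have entries $(1,2^{-k})$ in every sub-layer. Let $u_S$ have entries $\big(1,\frac1m\sum_{k\in S_h}2^{-k}\big)$ in sub-layer $h$.

The second entries determine $S$. Because the first entries equal $1$, the segment $[0,u_S]$ contains no $u_{S'}$ with $S'\ne S$. As $\mathcal S$ is finite, there is $\sigma>0$ smaller than every distance from such a point $u_{S'}$ to $[0,u_S]$.

Choose a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[\sigma^2,\infty)$. Put

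$$\Psi(u,v)=-\theta\sum_{S\in\mathcal S}\chi(\|u-u_S\|^2)\arctan\langle c_{\omega(S)},v\rangle.$$

Take $\theta>0$ small enough that $\|\nabla^2\Psi\|\le1$ everywhere and $\theta\pi\|\chi'\|_\infty\le1$. The losses

$$F_k(u,v)=\|u-a_k\|^2+\|v\|^2+\Phi_k(v)+\Psi(u,v)$$

are $1$-strongly convex and $(3+\kappa/2)$-smooth, hence $\kappa$-smooth.

Fix $S\in\mathcal S$, and consider a point $W=((1-\alpha)u_S,\ \nu c_{\omega(S)})$ with $\alpha\in[0,1]$ and $\nu\ge0$. Near this point, only the term $S$ of $\Psi$ can be nonzero. By (15) and (17),

$$G(W)=\Big(-(2+\gamma)\alpha u_S,\ -\Big(\nu+\frac{\theta\chi(\alpha^2\|u_S\|^2)}{1+\nu^2}\Big)c_{\omega(S)}\Big),$$

where $\gamma=-2\theta\chi'(\alpha^2\|u_S\|^2)\arctan\nu\in[0,1]$.

The origin corresponds to $(\alpha_0,\nu_0)=(1,0)$. Since $\eta_t\le1/3$, all iterates keep this form, with

$$0\le\alpha_{t+1}\le(1-2\eta_t)\alpha_t,\qquad \nu_{t+1}=(1+\eta_t)\nu_t+\frac{\eta_t\theta\chi(\alpha_t^2\|u_S\|^2)}{1+\nu_t^2}.$$

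Because $\sum_t\eta_t=\infty$, we have $\alpha_t\to0$. Hence $\nu_{t_0}>0$ for some $t_0$, and

$$\|W^t\|\ge\nu_t\ge\nu_{t_0}\prod_{i=t_0}^{t-1}(1+\eta_i)\longrightarrow\infty.\qquad\blacksquare$$
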